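# Heavy Tails Without Noise Injection: Power Laws and a Pruning Transition in Overparametrized Neural Networks Trained with Plain SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained with stochastic gradient descent (SGD) can often be pruned heavily. A prominent explanation is that SGD makes their weights heavy-tailed, especially when the ratio of step size to batch size is large. Existing guarantees of this kind either assume the heavy tails or supply them, for instance by injecting stable noise. In this study, we prove that plain SGD can create them. We consider a one-hidden-layer network that learns a single-index target of information exponent $k\ge4$ in dimension $d$. The inputs are Gaussian, the initialization is small and Gaussian, and the width $n$ satisfies $\log n\asymp d^{1-2/k}$. We show that the largest neuron norms of the trained network follow a power law with an explicit index $\alpha$, which tends to zero as the step size to batch size ratio rises to a critical value. Pruning has a sharp transition at $\alpha=2$. Below it, the squared norms have a Poisson–Dirichlet limit, and a width-independent number of neurons preserves the test error to any given accuracy. Above it, a power of $n$ is needed, and we determine the exponent. The proof has two main technical ingredients: (i) a propagation of chaos result for exponentially rare events under shared minibatch noise, and (ii) sharp local asymptotics for the time at which a neuron finds the target.

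## 1 Introduction

Pruning lowers the cost of using a trained network, and it is closely tied to generalization and to the lottery ticket hypothesis (Frankle and Carbin, 2019). Its simplest form removes the neurons of smallest norm. This works only if training has placed most of the weight on few neurons, and the training objective does not ask for that.

Barsbey et al. (2021) proposed that heavy tails are responsible. Their experiments suggest that SGD produces nearly independent weights with a power-law tail, that the tail gets heavier as the ratio $\eta/b$ of step size to batch size grows, and that heavier tails make pruning easier. They proved compressibility by assuming a heavy-tailed mean-field limit, and left its derivation open. The known heavy-tail theorems for SGD (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021) do not provide it. They describe how the iterate varies from run to run, whereas pruning needs a power law across the neurons of one run.

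Wan et al. (2023), whose work is our starting point, removed the assumption by changing the algorithm. They add independent $\alpha$-stable noise to every neuron, and prove that any fixed fraction of the columns then captures the Frobenius norm of a sufficiently wide network. Other works put heavy tails into the prior or into fixed node scalings (Lee et al., 2023; Caron et al., 2025). In each case the tail is an input. Heavy-tailed spectra have been linked to large steps and to power-law targets (Kothapalli et al., 2024; Defilippis et al., 2025). Liang et al. (2026) show that noisy SGD with weight decay aligns ReLU neurons along finitely many directions. We know of no published result that derives a power law for the neuron norms of a trained nonlinear network from light-tailed ingredients.

In this paper, we derive such a law for unmodified, discrete-time SGD in a standard model of feature learning. We compute the tail index as a function of the width and of $\eta/b$. We also determine how many neurons must be kept to preserve the test error.

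The tails come from a race between the neurons. Each neuron spends a long time searching for the target direction (Ben Arous et al., 2021), and its norm grows exponentially once it succeeds. Ren et al. (2025) studied the same network at polynomial width and proved that a single neuron wins each target direction. Edelman et al. (2023) relate width to such lucky neurons for sparse parities. We show that at larger widths the first successes form a Poisson process with an exponentially increasing rate. Exponential growth over exponentially distributed head starts gives a power law, a classical principle (Reed and Hughes, 2002). The transition at $\alpha=2$ is of the same type as freezing in the random energy model (Derrida, 1981; Ruelle, 1987).

Two technical contributions make this rigorous. First, all neurons see the same minibatches, and the relevant ones have probability about $1/n$. The additive error bounds of the usual propagation of chaos are uninformative at that scale, so we prove a version with vanishing *relative* error. Second, large deviations determine the logarithm of this probability only up to $o(\log n)$, whereas a Poisson limit requires its increments up to $o(1)$. We obtain them by comparing a trajectory with its own shift by one SGD step.

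## 2 Preliminaries and Technical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_2$ for the $L^2$ norm under the standard Gaussian measure. Limits are taken as $d\to\infty$. The symbol $\Rightarrow$ denotes convergence in distribution, and $o_P(1)$ denotes convergence to zero in probability.

**Information exponent.** Let $\hat\phi_j$ be the coefficients of $\phi:\mathbb R\to\mathbb R$ in the orthonormal Hermite basis. The information exponent of $\phi$ is the least $j\ge0$ with $\hat\phi_j\ne0$. Let $x\sim\mathcal N(0,I_d)$, let $u,v$ be unit vectors, and let $\mathsf P$ be an orthogonal projection. If $\phi$ has information exponent at least $k$, Mehler's formula gives

$$\mathbb E[\phi(u\cdot x)\phi(v\cdot x)]=\sum_j\hat\phi_j^2\,(u\cdot v)^j,\qquad \big\|\mathbb E[\phi(u\cdot x)\mid \mathsf Px]\big\|_2\le\|\mathsf Pu\|^k\|\phi\|_2. \tag{1}$$

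**Compressibility of heavy-tailed sequences.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Take $n$ i.i.d. positive variables with a power-law tail of index $\alpha$, such as the norms of $\alpha$-stable vectors. The ratio of the $j$-th largest to the largest converges in distribution to $(\Gamma_1/\Gamma_j)^{1/\alpha}$. For $\alpha<2$, the ranked squares divided by their sum converge to $(\Gamma_j^{-2/\alpha}/\sum_i\Gamma_i^{-2/\alpha})_{j}$. This is the Poisson–Dirichlet law $\mathrm{PD}(\alpha/2,0)$ (Pitman and Yor, 1997). Such sequences are compressible in the sense of Amini et al. (2011) and Gribonval et al. (2012). We will find the same limits in the output of SGD.

## 3 Problem Setting and the Main Result

We use the two-homogeneous network of Li et al. (2020), Ge et al. (2021) and Ren et al. (2025):

$$f_\Theta(x)=\sum_{i=1}^n h_x(\theta^i),\qquad h_x(\theta)=\|\theta\|^2\,\phi\Big(\frac{\theta\cdot x}{\|\theta\|}\Big),\qquad \Theta=(\theta^1,\dots,\theta^n)\in\mathbb R^{d\times n}.$$

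The direction of a column is a first-layer weight and its squared norm is the second-layer weight, so both layers are trained. We run online SGD on the loss $\frac12(y-f_\Theta(x))^2$, with $b$ fresh samples per step:

$$\theta^i_{t+1}=\theta^i_t+\frac\eta b\sum_{j=1}^b\big(y_{t,j}-f_{\Theta_t}(x_{t,j})\big)\nabla h_{x_{t,j}}(\theta^i_t). \tag{2}$$

The initial columns are i.i.d. $\mathcal N(0,\rho^2I_d/d)$ with $\rho=n^{-A}$. Multiplying the columns by $\sqrt n$ gives the mean-field network $\frac1n\sum_ih_x(\theta^i)$ with step size $\eta n$, as in Wan et al. (2023), without any injected noise.

**Assumption 1.**

- *Activation:* $\phi$ is even and smooth, $\phi$ and each of its derivatives are bounded, $\|\phi\|_2=1$, and the information exponent is $k\ge4$.
- *Data:* $x\sim\mathcal N(0,I_d)$ and $y=f_*(x)+\xi$, where $f_*(x)=\phi(v\cdot x)$ and $\|v\|=1$. The noise $\xi$ is independent of $x$ and has a fixed, bounded, centered law. It may be zero.

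The gradient noise enters through two constants, and the dynamics has two natural scales:

$$G_0=\mathbb E[y^2]\,\|\phi'\|_2^2,\qquad \nu=\frac{\mathbb E[y^2(v\cdot x)^2]}{\mathbb E[y^2]},\qquad \varepsilon=(k\hat\phi_k^2d)^{-1/k},\qquad L=d\varepsilon^2\asymp d^{1-2/k}.$$

**Assumption 2.** The batch size $b$ is fixed, and for some $\ell,\tau\in(0,\infty)$,

$$\frac{\log n}{L}\to\ell,\qquad \tau_d:=\frac\eta b\cdot\frac{dLG_0}{2}\to\tau.$$

Thus $\ell$ measures the width and $\tau$ measures $\eta/b$. Equivalently, the width tends to infinity and the dimension grows like $(\log n)^{k/(k-2)}$.

We now define the tail index. For $\lambda>0$, let $w_\lambda$ be the unique positive root of $w^k+\tau(\nu-1)w^2=\lambda$, and put

$$\beta(w)=w^{k-1}-\tau w,\qquad s_\lambda(w)=\sqrt{\beta(w)^2+4\tau\nu\lambda},\qquad p_\lambda(w)=\frac{s_\lambda(w)-\beta(w)}{2\tau\nu},$$

$$\Psi(\lambda)=\frac{w_\lambda^2}{2}+\int_{w_\lambda}^\infty p_\lambda(w)\,\mathrm dw,\qquad I(\lambda)=\Psi(\lambda)-\lambda\Psi'(\lambda).$$

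Define the critical value $\tau_c=\tau_c(\ell)$ by

$$\frac{k-2}{2k\nu}\Big(1-(1-\nu)_+^{k/(k-2)}\Big)\,\tau_c^{2/(k-2)}=\ell.$$

**Proposition 3.1.** *For $0<\tau<\tau_c$, the equation $I(2\alpha)=\ell$ has a unique solution $\alpha=\alpha(\ell,\tau)>0$. It is continuous, and it is strictly increasing in $\ell$. It tends to $\frac12(2\ell)^{k/2}$ as $\tau\downarrow0$ and to $0$ as $\tau\uparrow\tau_c$. If $\nu\le1$, it is strictly decreasing in $\tau$.*

For example, for even $k\ge 4$ the wavelet $\phi(z)\propto e^{z^2/2}\frac{\mathrm d^k}{\mathrm dz^k}e^{-sz^2/2}$ satisfies Assumption 1 when $s>1$, and it has $\nu<1$ when $s$ is large.

We train until a prescribed accuracy $\delta\in(0,1)$ is reached, that is, until

$$t_\delta=\min\{t:\|f_{\Theta_t}-f_*\|_2\le\delta\}.$$

Let $\theta^{(1)},\theta^{(2)},\dots$ be the columns of $\Theta=\Theta_{t_\delta}$ in order of decreasing norm. Let $\Theta^{(N)}$ be obtained by keeping the first $N$ of them and setting the others to zero. The relative compression error is $\mathcal E_N=\|\Theta^{(N)}-\Theta\|_F/\|\Theta\|_F$.

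**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold with $\tau<\tau_c$, and let $\alpha=\alpha(\ell,\tau)$. There is a constant $A_0$ such that the following holds for every fixed $A\ge A_0$ and $\delta\in(0,1)$. With probability tending to one, $t_\delta=O(d^{3-4/k})$. Moreover:*

1. ***Power law.*** *In the sense of finite-dimensional distributions,*
$$\big(\|\theta^{(j)}\|/\|\theta^{(1)}\|\big)_{j\ge1}\Rightarrow\big((\Gamma_1/\Gamma_j)^{1/\alpha}\big)_{j\ge1}.$$
*If $N\to\infty$ and $N=n^{o(1)}$, then for every $r>0$,*
$$\frac1N\,\#\big\{j:\|\theta^{(j)}\|>r\|\theta^{(N)}\|\big\}=r^{-\alpha}+o_P(1).$$

2. ***Test error after pruning.*** *Uniformly in $N$,*
$$\|f_{\Theta^{(N)}}-f_*\|_2=\delta+(1-\delta)\,\mathcal E_N^2+o_P(1).$$

3. ***Width-independent pruning for $\alpha<2$.*** *For every fixed $N$,*
$$\mathcal E_N^2\Rightarrow\frac{\sum_{j>N}\Gamma_j^{-2/\alpha}}{\sum_{j\ge1}\Gamma_j^{-2/\alpha}}.$$
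*In particular, $\mathcal E_N=o_P(1)$ whenever $N\to\infty$, however slowly.*

4. ***Sharp threshold for $\alpha\ge2$.*** *Let $N_*=n^{1-I(4)/\ell}$ and fix $\iota>0$. Then $\mathcal E_N=o_P(1)$ if $N\ge N_*n^{\iota}$, and $\mathcal E_N=1-o_P(1)$ if $N\le N_*n^{-\iota}$.*

The second statement of part 1 shows that the power law is visible within one trained network. Since $\Gamma_j\sim j$, the limit in part 3 decays like $N^{1-2/\alpha}$. Since $I(4)>0$, parts 3 and 4 give $\mathcal E_{\lfloor\kappa n\rfloor}\to0$ for every $\kappa\in(0,1)$. This is the type of guarantee that Wan et al. (2023) obtain by noise injection, and by part 2 it now covers the predictions as well.

The theorem also isolates the role of the step size. Fix $\ell$ with $(2\ell)^{k/2}>4$. For small $\tau$, pruning must retain a positive power of $n$ neurons, although the target is a single neuron. For $\tau$ close to $\tau_c$, the same network trained to the same accuracy can be pruned to a width-independent size.

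We note that the hypothesis of Barsbey et al. (2021) is phrased as a product limit for individual entries as the training time tends to infinity. We do not prove that literal statement. Our power law and independence concern the large columns, which are the ones that pruning retains.

## 4 Proof Strategy and Intermediate Results

While the output of the network is small, the residual in (2) is close to $y$. We therefore introduce *free neurons*, which use the same data and the same initialization:

$$\bar\theta^i_{t+1}=\bar\theta^i_t+\frac\eta b\sum_{j=1}^by_{t,j}\nabla h_{x_{t,j}}(\bar\theta^i_t),\qquad\bar\theta^i_0=\theta^i_0.$$

They are i.i.d. conditionally on the data stream $\mathcal D$. By rotational invariance, the overlap $m_t=v\cdot\bar\theta_t/\|\bar\theta_t\|$ of a free neuron is a Markov chain, and it is symmetric under $m\mapsto-m$. The *duration* of a set of iterations means $\eta$ times their number.

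As a guide to the formulas, on the time scale $L/\eta$ the process $X=m/\varepsilon$ resembles a diffusion with drift $\beta(X)$ and variance $2\tau\nu/L$. The term $-\tau X$ is the high-dimensional correction of Ben Arous et al. (2022). The function $p_\lambda$ is the positive root of the associated Hamilton–Jacobi equation

$$\tau\nu p^2+\beta p=\lambda. \tag{3}$$

The proofs work with the discrete chain throughout.

Put $\lambda_*=2\alpha$ and $T_*=\Psi'(\lambda_*)$. Fix a compact interval $\mathcal J\subset(0,\infty)$ with $\lambda_*$ and $4$ in its interior. Fix $T$ such that

$$T>2T_*+\ell,\qquad \lambda T>\Psi(\lambda)+3\ell\quad\text{for all }\lambda\in\mathcal J, \tag{4}$$

and set $t_1=\lceil TL/\eta\rceil$. Let $\chi:[-1,1]\to[0,1]$ be smooth and even, with $\chi=0$ for $|m|\le1/8$ and $\chi=1$ for $|m|\ge1/4$. The *delay* of a free neuron is

$$S=\eta\sum_{t<t_1}\big(1-\chi(m_t)\big).$$

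This is a smoothed version of the duration of its search. We first locate the smallest delays on the scale $L$.

**Theorem 4.1.** *Let $\lambda\in\mathcal J$.*

*(a) We have $\mathbb E[e^{-\lambda S}]\le e^{-L(\Psi(\lambda)-o(1))}$. For each $\iota>0$ there is $\iota'>0$ such that, for large $d$,*
$$\mathbb E\big[e^{-\lambda S};\ \big||m_0|/\varepsilon-w_\lambda\big|>\iota\big]\le e^{-L(\Psi(\lambda)+\iota')}.$$

*(b) If $\Psi'(\lambda)<T'<T$, then $\mathbb P(S\le T'L)\ge e^{-L(I(\lambda)+o(1))}$.*

Next, we show that the shared minibatches do not affect the frequency of short delays. Call a quantity *negligible* if it is $O(e^{-CL})$ for every $C$. For $a>0$, let

$$\vartheta_a(s)=\frac1{1+e^{-as}},\qquad F_a(c)=\mathbb E\,\vartheta_a(c-S),\qquad F_a^{\mathcal D}(c)=\mathbb E[\vartheta_a(c-S)\mid\mathcal D].$$

**Theorem 4.2.** *For fixed $a>0$ and uniformly in $c\in\mathbb R$, we have $\operatorname{Var}F_a^{\mathcal D}(c)\le o(1)F_a(c)^2$ up to a negligible term.*

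The following result resolves the smallest delays on the scale $1$.

**Theorem 4.3.** *Let $1\le N=n^{o(1)}$. There are deterministic numbers $c_N=(T_*+o(1))L$ such that, for every $s\in\mathbb R$,*
$$\frac nN\,\mathbb P(S\le c_N+s\mid\mathcal D)=e^{\lambda_*s}+o_P(1).$$
*Moreover, for every $a>\lambda_*$,*
$$\lim_{s\to\infty}\limsup_{d\to\infty}\ n\,\mathbb E\big[e^{-a(S-c_1)};\ S>c_1+s\big]=0. \tag{5}$$

Finally, we return to the interacting recursion (2). Call neuron $i$ *early* if $S^i\le TL/2$, and *late* otherwise.

**Theorem 4.4.** *If $A$ is large enough, there are a deterministic $\gamma=4+O(1/L)$, a random $Z>0$ and a constant $C$ with the following properties. With probability tending to one, $t_\delta\le CL/\eta$ and, uniformly in $i$,*
$$\|\theta^i_{t_\delta}\|^2=Ze^{-\gamma S^i+o(1)}\ \text{ for early } i,\qquad \|\theta^i_{t_\delta}\|^2\le CZe^{-4S^i}\ \text{ for all } i.$$
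*With $u^i=\theta^i_{t_\delta}/\|\theta^i_{t_\delta}\|$, we also have*
$$\sum_i\|\theta^i_{t_\delta}\|^2=1-\delta+o_P(1),\qquad\sum_i\|\theta^i_{t_\delta}\|^2\,\|\phi(u^i\cdot x)-f_*\|_2=o_P(1).$$

The number of neurons with delay at most $c_1+s$ thus grows like $e^{2\alpha s}$, while their norms decay like $e^{-2s}$. This gives the tail index $\alpha$ of Theorem 3.1. Complete proofs are in the Appendix.

## 5 Conclusion

We showed that plain SGD can turn Gaussian weights and light-tailed data into a network whose largest neurons have the statistics of i.i.d. heavy-tailed vectors. The tail index is set by the width and by $\eta/b$, and it determines how many neurons must be kept to preserve the test error.

The result has three limitations. (i) The target is a single neuron that shares the student's even activation, and the condition $k\ge4$ excludes ReLU. (ii) The width is superpolynomial in the dimension, and the initialization is polynomially small in the width. The single-winner regime of Ren et al. (2025) corresponds formally to $\alpha=0$. (iii) We describe the network when it reaches a prescribed accuracy, and do not study its stationary behavior under further training.

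# Appendix

Section A contains the technical lemmas. Section B proves Proposition 3.1, Theorems 4.1–4.4, and finally Theorem 3.1.

Throughout, $d$ is large, $R=\log\log d$, and $C$ denotes constants independent of $d$. We often use

$$d\asymp\varepsilon^{-k},\qquad L\asymp\varepsilon^{-(k-2)},\qquad\eta\asymp\frac1{dL}=\frac{\varepsilon^2}{L^2}.$$

Since $n\le e^{CL}$, union bounds over neurons and over polynomially many iterations preserve negligibility. We write $\mathbb E_t$ for expectation given the past. A variable is $O_*(s)$ if each of its conditional $L^p$ norms, $p<\infty$, is $O(s)$. The initial overlap has density $\pi_0(m)\propto(1-m^2)^{(d-3)/2}$, and $\mathbb P(|m_0|\ge s)\le2e^{-ds^2/2}$.

## A Technical Lemmas

### A.1 Dynamics of One Neuron

For a unit vector $u$ with $u\cdot v=m$, define

$$K(m)=\sum_{j\ge k}\hat\phi_j^2m^j,\qquad B(m)=(1-m^2)K'(m),$$
$$G(m)=\mathbb E[y^2\phi'(u\cdot x)^2],\qquad B_d(m)=B(m)-\frac{\eta d}{2b}\,mG(m).$$

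The Hermite coefficients of $\phi$, $\phi^2$ and $(\phi')^2$ decay faster than any power. Hence $K$ and $G$ are smooth on $[-1,1]$. They are even, with $K(1)=1$ and $G(0)=G_0$. Uniformly for $|w|\le R$,

$$B_d(\varepsilon w)=\frac\varepsilon L\big(w^{k-1}-\tau_dw+O(R^2\varepsilon)\big). \tag{6}$$

**Lemma A.1.** *Let $\theta'$ be obtained from $\theta$ by one step with residual $y-f(x)$, where $\sup|f|\le CM$ and $M\le2$. Let $m,m'$ be the two overlaps, and put $u=\theta/\|\theta\|$, $z_j=u\cdot x_j$ and*
$$P=\frac2b\sum_j(y_j-f(x_j))\phi(z_j),\qquad g=\frac1b\sum_j(y_j-f(x_j))\phi'(z_j)(x_j-z_ju).$$
*Then $\mathbb E\|g\|^2=\frac dbG(m)+O(1+dM)$, and*
$$\log\frac{\|\theta'\|^2}{\|\theta\|^2}=2\eta P+\eta^2\|g\|^2+O_*(\eta^2),\qquad m'-m=\eta\,g\cdot v-\frac{\eta^2}2m\|g\|^2+O_*(\eta^2). \tag{7}$$
*Both increments have sub-exponential norm $O(\eta)$. If $f=0$, then $\mathbb Eg=K'(m)(v-mu)$ and*
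$$\mathbb E[m'-m]=\eta B_d(m)+O(\eta^2),\qquad\mathbb E(m'-m)^2=\frac{2\eta\tau_d\nu}{dL}\big(1+O(|m|+1/L)\big). \tag{8}$$

*Proof.* We have $\theta'/\|\theta\|=(1+\eta P)u+\eta g$, with $g\perp u$ and $P$ bounded. Also $\|g\|^2\le C\sum_j\|x_j\|^2$, and $g\cdot e$ is sub-Gaussian with bounded norm for each fixed unit vector $e$. Since $\eta d\le1$, Taylor expansion gives (7). Both increments are bounded by $C\eta(1+|g\cdot v|+\eta\|g\|^2)$, which gives their sub-exponential norms.

The component of $x$ orthogonal to $u$ and $v$ is independent of $(y,z)$, where $z=u\cdot x$. This gives $\mathbb E\|g\|^2$ when $f=0$, and including $f$ changes it by $O(dM)$. The formula for $\mathbb Eg$ follows from Gaussian integration by parts and (1). Finally, $\mathbb E[y^2\phi'(z)^2(v\cdot x-mz)^2]=\nu G_0+O(|m|)$, which gives (8). ∎

Consider a martingale with $O(L/\eta)$ increments, each of conditional sub-exponential norm $O(\eta)$. Its variance is $O(\eta L)=O(\varepsilon^2/L)$. By Bernstein's maximal inequality, its maximal displacement is

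$$\le R\varepsilon/4\ \text{ except with negligible probability, and }\le\varepsilon/4\ \text{ with probability }1-o(1). \tag{9}$$

For $1\le r\le R$, call a path of length at most $t_1$ *$r$-regular* if

$$\Big|m_t-m_s-\eta\sum_{s\le j<t}B_d(m_j)\Big|\le r\varepsilon\qquad\text{for all }s\le t.$$

By (8) and (9), uniformly in its starting point, a free path is $R$-regular except with negligible probability. It is $1$-regular with probability $1-o(1)$.

Choose $C_0\ge4$ so that, for each fixed $\iota>0$ and large $d$, we have $B_d\ge B/2$ on $[C_0\varepsilon/2,1-\iota]$. This is possible because $B(m)\ge k\hat\phi_k^2(1-m^2)m^{k-1}$ and $B(m)-B_d(m)\le Cm/L$ for $m\ge0$.

**Lemma A.2.** *Let a path be $r$-regular, let $C_0r\varepsilon\le\mu<\mu'\le1-2\iota$, and suppose that $|m_t|\ge\mu$.*

*(a) For all $s\ge t$, we have $|m_s|\ge\mu-2r\varepsilon$, and the sign does not change.*

*(b) The duration from $t$ until $|m|\ge\mu'$, or until the path ends, is at most $(\mu'-\mu+3r\varepsilon)/\min_{[\mu-2r\varepsilon,\mu']}B_d$. For $\mu'=\min(2\mu,1/2)$, this is at most $C\mu^{-(k-2)}$.*

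*Moreover, every $R$-regular path has the following property.*

*(c) It spends a duration at most $C_\iota$ in $\{\iota\le|m|\le1-\iota\}$. Summing over the times before it leaves $[-\frac12,\frac12]$, we have $\eta\sum|m_t|^{k-1}\le C$.*

*Proof.* Single steps have size at most $2r\varepsilon$. By symmetry, take $m_t\ge\mu$. Suppose that $s$ is the first later time with $m_s<\mu-2r\varepsilon$, and let $s'<s$ be the last time with $m_{s'}\ge\mu$. For $s'\le j<s$ we have $|m_j-\mu|\le2r\varepsilon$, so the drift is nonnegative. Hence $m_s\ge\mu-r\varepsilon$, a contradiction. This proves (a).

Until it reaches $\mu'$, the path stays in $[\mu-2r\varepsilon,\mu']$, and it overshoots by at most $2r\varepsilon$. Regularity gives (b). The first claim of (c) follows from (a) and (b). For the second, the times before $|m|$ reaches $R^2\varepsilon$ contribute at most $CL(R^2\varepsilon)^{k-1}=o(1)$. Each later doubling from a level $\mu$ contributes at most $C\mu$. ∎

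### A.2 Dependence on the Starting Point

For $t\le t_1$ and fixed $a>0$, define

$$V_t(m,c)=\mathbb E\Big[\vartheta_a\Big(c-\eta\sum_{j<t}(1-\chi(m_j))\Big)\ \Big|\ m_0=m\Big],\qquad\Lambda(m)=\varepsilon^{-1/10}(|m|\vee\varepsilon)^{-(k-1)}.$$

With $\Lambda_0=\Lambda(0)$, we have

$$\eta\Lambda_0\asymp\varepsilon^{9/10}/L,\qquad\eta\Lambda_0^2\asymp\varepsilon^{-1/5},\qquad \Lambda_0\,\varepsilon/L\asymp\varepsilon^{-1/10}. \tag{10}$$

The next lemma bounds the derivatives of $V_t$ relative to its own value, which may be exponentially small.

**Lemma A.3.** *There are smooth positive functions $\tilde V_t(\cdot,c)$ such that $\sup_{t,m,c}|\tilde V_t-V_t|$ is negligible and*
$$|\partial_m^i\tilde V_t(m,c)|\le\Lambda(m)^i\,\tilde V_t(m,c),\qquad i=1,2,3.$$

*Proof.* **Step 1: a smooth version of the chain.** Let $z_j,z_j'$ be independent standard Gaussians, and let $\Xi$ be an independent chi-square variable with $d-2$ degrees of freedom. Put $y_j=\phi(mz_j+\sqrt{1-m^2}\,z_j')+\xi_j$ and

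$$P=\frac2b\sum_jy_j\phi(z_j),\qquad Q=\frac1b\sum_jy_j\phi'(z_j)z_j',\qquad\bar Q=\frac1{b^2}\sum_jy_j^2\phi'(z_j)^2.$$

One step of the chain from $m$ has the law of

$$\Phi(m)=\frac{m(1+\eta P)+\eta\sqrt{1-m^2}\,Q}{\big((1+\eta P)^2+\eta^2Q^2+\eta^2\bar Q\,\Xi\big)^{1/2}}.$$

Let $\zeta=1+\sum_j(|z_j|+|z_j'|)$. Take a smooth even cutoff $\varkappa$ with values in $[0,1]$, equal to $1$ for $|m|\le1/2$ and to $0$ for $|m|\ge3/4$. Set

$$\tilde\Phi(m)=m+\varkappa(m)\,\mathbf 1\{\zeta\le R\sqrt L,\ \Xi\le2d\}\,(\Phi(m)-m).$$

The indicator vanishes with negligible probability. When it equals one, $\eta\zeta^2=o(1)$ and $\eta\Xi=O(1/L)$. For $|m|\le3/4$ we have $|\partial_m^iy_j|\le C\zeta^i$. Therefore

$$|\partial_m^i(\tilde\Phi(m)-m)|\le C\eta\zeta^{i+1},\qquad0\le i\le3. \tag{11}$$

The first-order term of $\Phi(m)-m$ is $\eta\sqrt{1-m^2}\,Q$, which has mean $\eta B(m)$. The derivative of the remainder is $O_*(\eta^2d)$. Hence

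$$\mathbb E[\tilde\Phi'(m)-1]=\eta B'(m)+O(\eta/L),\qquad|m|\le1/2. \tag{12}$$

Run the chain with i.i.d. copies of $\tilde\Phi$. Except with negligible probability it is $R$-regular with drift $\varkappa B_d$, so Lemma A.2 applies to it at levels up to $1/2$. Outside a negligible event, the original and modified chains agree until they leave $[-\frac12,\frac12]$, and afterwards both satisfy $|m|>1/4$. Defining $\tilde V_t$ with the modified chain therefore changes $V_t$ by a negligible amount. In the rest of the proof, $m_j$ is the modified chain started at $m$.

**Step 2: pathwise derivatives.** Let $J_j=\partial_mm_j=\prod_{l<j}\tilde\Phi_l'(m_l)>0$ and

$$W_\sigma=\max_{j\le\sigma}J_j+\eta\sum_{j\le\sigma}\zeta_j^4J_j\ \ge1.$$

Differentiating $\log J_j=\sum_{l<j}\log\tilde\Phi'_l(m_l)$ and using (11) gives $|\partial_m\log J_j|\le CW_\sigma$, and then $|\partial_m^2\log J_j|\le CW_\sigma^2$, for $j\le\sigma$. Thus $|\partial_m^im_j|\le CW_\sigma^{i-1}J_j$ for $1\le i\le3$.

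Let $\tilde S=\eta\sum_{j<t}(1-\chi(m_j))$, and note that $|\vartheta_a^{(i)}|\le C\vartheta_a$. If $|m_j|>1/4$ for all $\sigma<j<t$, then

$$|\partial_m^i\vartheta_a(c-\tilde S)|\le CW_\sigma^i\,\vartheta_a(c-\tilde S),\qquad 1\le i\le3. \tag{13}$$

This always holds for $\sigma=t$. Since $J_j\le\prod_{l<j}(1+C\eta\zeta_l^2)$ with independent factors, we also have $\mathbb EW_t^6\le e^{CL}$.

**Step 3: a sharp bound on a good event.** Consider the event on which the following three conditions hold:

- The path is $R$-regular.
- The martingale part of $\sum_j(\tilde\Phi_j'(m_j)-1)$ is bounded by $1$.
- Every block of $\lceil1/\eta\rceil$ consecutive steps satisfies $\eta\sum\zeta_j^4\le C$.

The first two fail with negligible probability by (9). For the third, $(\sum\zeta_j^4)^{1/4}$ is a $C$-Lipschitz function of Gaussians with mean $O(\eta^{-1/4})$. The failure probability is thus at most $\exp(-\eta^{-1/2}/C)$ per block, which is negligible since $\eta^{-1/2}\asymp L/\varepsilon$.

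On this event the derivatives in (13) vanish if $|m|>1/2$. Otherwise (13) holds with $\sigma$ the last index before the path first leaves $[-\frac12,\frac12]$, or with $\sigma=t$ if it never does. For $j\le\sigma$, (12) gives

$$\log J_j\le C+\eta\sum_{l<j}B'(m_l).$$

Fix a small $\iota>0$. Put $\mu_0=|m|\vee R^2\varepsilon$ and $\mu_i=(1+\iota)^i\mu_0$. Stage $i$ runs between the first passages of $|m_j|$ above $\mu_i$ and above $\mu_{i+1}$. We bound the contributions to the last sum.

Before stage $0$ we have $|B'|\le CR^{2k}/L$, so the contribution is at most $CR^{2k}$. If $\mu_{i+1}\le\iota$, Lemma A.2 shows that $|m_j|=(1+O(\iota))\mu_i$ during stage $i$, and that the stage lasts at most $(1+C\iota)\iota\mu_i/B(\mu_i)$. During that stage $B'=(1+O(\iota))(k-1)B(\mu_i)/\mu_i$. Its contribution is therefore at most $(1+C\iota)(k-1)\log(1+\iota)$. The remaining stages last at most $C_\iota$ in total.

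Consequently, stage $i$ lasts at most $C_\iota\mu_i^{-(k-2)}$, and during it

$$J_j\le C_\iota e^{CR^{2k}}\varepsilon^{-C\iota}(\mu_i/\mu_0)^{k-1},$$

where $C$ does not depend on $\iota$. We sum over the stages, using the block bound and $\sum_i\mu_i\le C_\iota$. The period before stage $0$ occurs only if $|m|<R^2\varepsilon$, and then its duration $O(L)$ is less than $(|m|\vee\varepsilon)^{-(k-1)}$. Since $e^{CR^{2k}}=d^{o(1)}$, a small enough $\iota$ gives

$$W_\sigma\le\varepsilon^{-1/20}(|m|\vee\varepsilon)^{-(k-1)}.$$

**Step 4: conclusion.** For fixed $d$ the derivatives are bounded, so we may differentiate under the expectation. The good event contributes at most $\Lambda(m)^i\tilde V_t$. Its complement contributes a uniformly negligible amount, by Cauchy–Schwarz and $\mathbb EW_t^6\le e^{CL}$. Since $\Lambda\ge1$, adding a negligible constant to $\tilde V_t$ absorbs this amount. ∎

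In particular, $\log\tilde V_t$ is $\Lambda_0$-Lipschitz. A one-step increment $\Delta$ of the overlap has sub-exponential norm $O(\eta)$, and $\eta\Lambda_0\to0$. Hence, for $i=0,1,2$,

$$\tilde V_t(m+\Delta,c)=\sum_{l\le i}\frac{\Delta^l}{l!}\,\partial_m^l\tilde V_t(m,c)+O_*\big((\eta\Lambda_0)^{i+1}\big)\,\tilde V_t(m,c). \tag{14}$$

### A.3 Propagation of Chaos

**Lemma A.4.** *For two free neurons, put $\mu_t=\max(|m^1_t|,|m^2_t|,\varepsilon)$. Except with negligible probability, for all $t<t_1$,*
$$\big|\operatorname{Cov}_t(m^1_{t+1},m^2_{t+1})\big|\le C\eta^2(R^2\mu_t)^{k-1}.$$

*Proof.* Let $u^1,u^2$ be the two directions, and put $q=u^1\cdot u^2$ and $z^i=u^i\cdot x$. We first show that the covariance is at most $C\eta^2(\mu+|q|)^{k-1}$ in absolute value. This is immediate if $\mu>1/2$.

If $\mu\le1/2$, the projection of $u^1$ on $\operatorname{span}(v,u^2)$ has norm at most $C(\mu+|q|)$. The functions $\phi'$ and $z\phi'(z)$ have information exponents at least $k-1$ and $k-2$. Conditioning on $(v\cdot x,z^2,\xi)$ and applying (1) gives

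$$\big|\mathbb E[y^2\phi'(z^1)\phi'(z^2)]\big|+\Big|\mathbb E\Big[y^2\prod_{i=1,2}\phi'(z^i)(v\cdot x-m^iz^i)\Big]\Big|\le C(\mu+|q|)^{k-1}. \tag{15}$$

This inequality is trivial for $\mu>1/2$. By (7), the increment of $m^i$ is $\eta\,g^i\cdot v+O_*(\eta\mu/L+\eta^2)$. The quantities $\mu/L$, $\eta$ and $\mathbb E[g^i\cdot v]$ are all $O(\mu^{k-1})$. The covariance bound follows.

It remains to prove that $|q_t|\le CR^2\mu_t$. The expansion used in Lemma A.1 gives

$$q'-q=\eta(g^1\cdot u^2+g^2\cdot u^1)+\eta^2g^1\cdot g^2-\frac{\eta^2}2q\big(\|g^1\|^2+\|g^2\|^2\big)+O_*(\eta^2).$$

This increment has sub-exponential norm $O(\eta)$. We have $\mathbb E[g^1\cdot g^2]=\frac db\mathbb E[y^2\phi'(z^1)\phi'(z^2)]+O(1)$. By (15) and the formula for $\mathbb Eg^i$, the mean increment is at most $C\eta(\mu^k+(\mu+|q|)/L+\eta)$ in absolute value.

Let $\bar\mu_t=\max_{s\le t}\mu_s$. Outside a negligible event, $|q_0|\le R\varepsilon$, both paths are $R$-regular, and (9) holds for the martingale part of $q$. While $\bar\mu_t\le1/2$, Lemma A.2(c) gives $\eta\sum_{s<t}\mu_s^k\le C\bar\mu_t$, so

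$$|q_t|\le C(R\varepsilon+\bar\mu_t)+\frac{C\eta}L\sum_{s<t}|q_s|.$$

Grönwall's inequality yields $|q_t|\le C(R\varepsilon+\bar\mu_t)$. This bound is trivial when $\bar\mu_t>1/2$. Finally, $\bar\mu_t\le R^2\mu_t$ by Lemma A.2(a). ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Substituting $p=w$ in the left side of (3) gives $w^k+\tau(\nu-1)w^2$. Since $p_\lambda>0$, it follows that

$$p_\lambda(w)>w\ \text{ for }w<w_\lambda,\qquad p_\lambda(w_\lambda)=w_\lambda,\qquad p_\lambda(w)<w\ \text{ for }w>w_\lambda. \tag{16}$$

The integral defining $\Psi$ converges because $p_\lambda(w)\sim\lambda w^{1-k}$. The boundary terms cancel on differentiating, so $\Psi'(\lambda)=\int_{w_\lambda}^\infty\mathrm dw/s_\lambda$. This is strictly decreasing in $\lambda$. Hence $\Psi$ is strictly concave and $I$ is strictly increasing. Since $p_\lambda s_\lambda=\tau\nu p_\lambda^2+\lambda$,

$$I(\lambda)=\frac{w_\lambda^2}2+\int_{w_\lambda}^\infty\Big(p_\lambda-\frac\lambda{s_\lambda}\Big)\mathrm dw=\frac{w_\lambda^2}2+\int_{w_\lambda}^\infty\frac{\tau\nu p_\lambda^3}{\tau\nu p_\lambda^2+\lambda}\,\mathrm dw. \tag{17}$$

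Thus $I$ is positive and jointly continuous in $(\lambda,\tau)$. It tends to infinity as $\lambda\to\infty$, and to $\lambda^{2/k}/2$ as $\tau\downarrow0$.

As $\lambda\downarrow0$, we have $w_\lambda\to(\tau(1-\nu)_+)^{1/(k-2)}$ and $p_\lambda\downarrow(-\beta)_+/(\tau\nu)$. Concavity gives $0\le\lambda\Psi'(\lambda)\le\Psi(\lambda)-\Psi(0+)\to0$. Integrating,

$$I(0+)=\Psi(0+)=\frac{k-2}{2k\nu}\Big(1-(1-\nu)_+^{k/(k-2)}\Big)\tau^{2/(k-2)}.$$

This is less than $\ell$ exactly when $\tau<\tau_c$. Existence, uniqueness, continuity, monotonicity in $\ell$ and the limit as $\tau\downarrow0$ follow. At $\tau=\tau_c$ we have $I(\lambda)>\ell$ for every $\lambda>0$, so $\alpha\to0$ as $\tau\uparrow\tau_c$.

Now let $\nu\le1$ and fix $\lambda$. For $w>w_\lambda$, (3) and (16) give $\partial_\tau p_\lambda=p_\lambda(w-\nu p_\lambda)/s_\lambda>0$. Hence the integrand in (17) strictly increases with $\tau$. The endpoint $w_\lambda$ is nondecreasing in $\tau$. Increasing it raises (17), because the integrand at $w_\lambda$ is less than $w_\lambda$. Thus $I$ strictly increases with $\tau$, and $\alpha$ strictly decreases. ∎

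### B.2 Proof of Theorem 4.1

We use exponential tilting, as in Freidlin and Wentzell (2012). Let $X_t=m_t/\varepsilon$ and fix a large constant $\bar w$. Let $\sigma$ be the first time with $|X_t|\ge\bar w$, capped at $t_1$. Then $S\ge\eta\sigma$.

Take a decreasing function $U$ with bounded first and second derivatives, such that $U(w)=\int_w^{\bar w}p_\lambda$ on $[-\bar w,\bar w]$. Put $Y_t=L(U(X_t)-U(X_{t+1}))$. Its sub-exponential norm is $O(L\eta/\varepsilon)=O(\sqrt\eta)$. By (6), (8) and (3), uniformly for $t<\sigma$,

$$\log\mathbb E_te^{Y_t}=\mathbb E_tY_t+\tfrac12\mathbb E_tY_t^2+o(\eta)=\eta\big(\beta p_\lambda+\tau\nu p_\lambda^2\big)(X_t)+o(\eta)=\eta(\lambda+o(1)).$$

Tilt each step before $\sigma$ by $e^{Y_t}/\mathbb E_te^{Y_t}$. The resulting law $\tilde{\mathbb P}$ satisfies

$$\frac{\mathrm d\tilde{\mathbb P}}{\mathrm d\mathbb P}=\exp\big(LU(X_0)-LU(X_\sigma)-\lambda\eta\sigma+o(L)\big). \tag{18}$$

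**Part (a).** Since $U\le0$ on $[\bar w,\infty)$, (18) gives, for $|w|<\bar w$,

$$\mathbb E\big[e^{-\lambda S};X_\sigma\ge\bar w\mid X_0=w\big]\le e^{-LU(w)+o(L)}.$$

Exits through $-\bar w$ are symmetric. Paths without an exit contribute at most $e^{-\lambda TL}$, and initial values with $|X_0|\ge\bar w$ contribute at most $2e^{-L\bar w^2/2}$. The density of $X_0$ is $e^{-Lw^2/2+o(L)}$ on $[-\bar w,\bar w]$.

By (16), the function $w^2/2+\int_w^\infty p_\lambda$ strictly decreases up to $w_\lambda$ and strictly increases afterwards. Its minimum is $\Psi(\lambda)$. Both claims follow by integrating over $X_0$, using (4), and letting $\bar w\to\infty$.

**Part (b).** Restrict to $X_0\in[w_\lambda,w_\lambda+\iota]$. Under $\tilde{\mathbb P}$, the increments of $X$ before $\sigma$ have conditional mean

$$\frac\eta L\big(\beta+2\tau\nu p_\lambda+o(1)\big)(X_t)=\frac\eta L\big(s_\lambda(X_t)+o(1)\big)$$

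and variance $O(\eta/L^2)$. By the inequalities of Doob and Grönwall, $X$ follows the equation $\dot w=s_\lambda(w)>0$ on the time scale $L/\eta$. With $\tilde{\mathbb P}$-probability tending to one, therefore,

$$X_\sigma=\bar w+o(1),\qquad\frac{\eta\sigma}L=\int_{X_0}^{\bar w}\frac{\mathrm dw}{s_\lambda}+o(1)\le\Psi'(\lambda)+o(1).$$

By (18) and the positivity of the integrand in (17), this event has $\mathbb P$-probability at least $e^{-L(I(\lambda)+C\iota+o(1))}$.

Given the path up to $\sigma$, its continuation is $1$-regular with probability $1-o(1)$. By Lemma A.2, it then reaches $1/2$ within a duration $C\bar w^{-(k-2)}L$ and stays above $1/4$. For large $\bar w$ this gives $S\le T'L$. Let $\iota\to0$. ∎

### B.3 Proof of Theorem 4.2

Take two free neurons and let $S^i_t=\eta\sum_{j<t}(1-\chi(m^i_j))$. The processes $\mathcal V^i_t=V_{t_1-t}(m^i_t,c-S^i_t)$ are martingales in their joint filtration, with values in $[0,1]$. The initial values are independent, and the neurons are independent given $\mathcal D$. Hence

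$$\mathbb E[\mathcal V^1_0\mathcal V^2_0]=F_a(c)^2,\qquad\mathbb E[\mathcal V^1_{t_1}\mathcal V^2_{t_1}]=\mathbb E[F^{\mathcal D}_a(c)^2].$$

We suppress negligible additive terms in the rest of the proof. The value $S^i_{t+1}$ is known at time $t$. We apply (14) to $\tilde V_{t_1-t-1}(\cdot,c-S^i_{t+1})$ at $m^i_t$. The expansion of order zero shows that the value of this function at $m^i_t$ is $(1+o(1))\mathcal V^i_t$. The expansion of order one then gives

$$\operatorname{Cov}_t(\mathcal V^1_{t+1},\mathcal V^2_{t+1})\le C\Big(\Lambda(m^1_t)\Lambda(m^2_t)\big|\operatorname{Cov}_t(m^1_{t+1},m^2_{t+1})\big|+(\eta\Lambda_0)^3\Big)\mathcal V^1_t\mathcal V^2_t.$$

One of the two factors $\Lambda$ equals $\varepsilon^{-1/10}\mu_t^{-(k-1)}$, and the other is at most $\Lambda_0$. By Lemma A.4 and (10), outside a negligible event the bracket is at most

$$C\eta^2\Lambda_0R^{2k}\varepsilon^{-1/10}+(\eta\Lambda_0)^3\le\frac{C\eta}L\big(R^{2k}\varepsilon^{4/5}+\varepsilon^{7/10}\big)\le\frac{C\eta}L\varepsilon^{7/10}.$$

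Thus $\mathbb E[\mathcal V^1_{t+1}\mathcal V^2_{t+1}]\le(1+C\eta\varepsilon^{7/10}/L)\,\mathbb E[\mathcal V^1_t\mathcal V^2_t]$. Iterating over $t_1=O(L/\eta)$ steps gives $\mathbb E[F_a^{\mathcal D}(c)^2]\le(1+C\varepsilon^{7/10})F_a(c)^2$. ∎

### B.4 Proof of Theorem 4.3

Write $H(c)=\mathbb P(S\le c)$, $H^{\mathcal D}(c)=\mathbb P(S\le c\mid\mathcal D)$ and $X_0=m_0/\varepsilon$. Fix $a>\lambda_*$, and let $c$ be any sequence with $c/L\to T_*$.

**Step 1: where the fastest neurons start.** Theorem 4.1(b), with $\lambda\downarrow\lambda_*$, gives

$$F_a(c)\ge H(c)/2\ge n^{-1-o(1)}. \tag{19}$$

We have $\vartheta_a(s)\le e^{\lambda_*s}$ for all $s$, and $\Psi(\lambda_*)-\lambda_*T_*=\ell$. Hence, for each $\iota>0$, Theorem 4.1(a) gives

$$\mathbb E\big[\vartheta_a(c-S);\ \big||X_0|-w_{\lambda_*}\big|>\iota\big]\le e^{-\iota'L/2}F_a(c). \tag{20}$$

**Step 2: shifting by one iteration.** Let $V=V_{t_1-1}(\cdot,c)$, and let $\tilde V$ be its smooth version. Since $\chi(m_0)=0$ except with negligible probability, the Markov property gives $\mathbb EV(m_1)=F_a(c+\eta)$ up to a negligible term.

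On the other hand, $V(m_0)=\mathbb E[\vartheta_a(c-S')\mid m_0]$, where $S'$ omits the last term of $S$. If an $R$-regular path has $S'\ne S$, then it has not reached $|m|\ge1/2$ by time $t_1-1$, and Lemma A.2 gives $S'\ge TL-C$. In that case $\vartheta_a(c-S')\le n^{-3+o(1)}$ by (4). Therefore

$$\tilde V(m_0)=\mathbb E[\vartheta_a(c-S)\mid m_0]+O(n^{-2}),$$
$$F_a(c+\eta)-F_a(c)=\mathbb E[\tilde V(m_1)-\tilde V(m_0)]+O(n^{-2}).$$

**Step 3: integration by parts.** For $m=\varepsilon w$ with $|w|\le R$, equations (6), (8) and (14) give

$$\mathbb E[\tilde V(m_1)\mid m_0=m]-\tilde V(m)=\eta\big(\mathcal L\tilde V(m)+o(1)\tilde V(m)\big),$$
$$\mathcal L=\frac\varepsilon L(w^{k-1}-\tau_dw)\,\partial_m+\frac{\tau_d\nu}{dL}\,\partial_m^2.$$

Indeed, the errors from the first, second and third moments, relative to $\eta\tilde V$, have orders $(R^2\varepsilon^2/L+\eta)\Lambda_0$, $\eta\Lambda_0^2R\varepsilon$ and $\eta^2\Lambda_0^3$. All three tend to zero by (10).

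Since $\pi_0'/\pi_0=-(d-3)m/(1-m^2)$ and $d\varepsilon^2=L$, the formal adjoint satisfies

$$\frac{\mathcal L^*\pi_0}{\pi_0}(\varepsilon w)=w^k+\tau_d(\nu-1)w^2+o(1),\qquad|w|\le R.$$

We integrate by parts on $[-R\varepsilon,R\varepsilon]$. The boundary terms and the probability of the complement are negligible, so

$$F_a(c+\eta)-F_a(c)=\eta\,\mathbb E\Big[\big(X_0^k+\tau_d(\nu-1)X_0^2+o(1)\big)\vartheta_a(c-S);\ |X_0|\le R\Big]+O(n^{-2}).$$

By (19), (20) and the definition of $w_{\lambda_*}$, the right side equals $\eta(\lambda_*+o(1))F_a(c)$. This holds for every sequence with $c/L\to T_*$, so it is uniform under bounded shifts of $c$. Iterating, and using that $F_a$ is increasing, we obtain

$$F_a(c+s)/F_a(c)\to e^{\lambda_*s}\qquad\text{for every }s\in\mathbb R. \tag{21}$$

**Step 4: removing the smoothing.** Let $s>0$. For $s'\le0$ we have $\vartheta_a(s'-s)\le2e^{-as}\vartheta_a(s')$, and for $s'\ge0$ we have $\vartheta_a(s'+s)\ge\vartheta_a(s)$. Hence

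$$F_a(c-s)-2e^{-as}F_a(c)\le H(c)\le(1+e^{-as})F_a(c+s).$$

The same inequalities hold conditionally on $\mathcal D$. By Theorem 4.2 and (19), $F_a^{\mathcal D}/F_a=1+o_P(1)$ at each of these arguments. By (21), both $H(c)/F_a(c)$ and $H^{\mathcal D}(c)/F_a(c)$ lie within $o_P(1)$ of the interval

$$\big[e^{-\lambda_*s}-2e^{-as},\ (1+e^{-as})e^{\lambda_*s}\big].$$

With $s=a^{-1/2}$ and $a\to\infty$, this interval shrinks to $\{1\}$. Together with (21), this shows that for every $s\in\mathbb R$,

$$\frac{H(c+s)}{H(c)}\to e^{\lambda_*s},\qquad\frac{H^{\mathcal D}(c+s)}{H(c)}=e^{\lambda_*s}+o_P(1). \tag{22}$$

If instead we fix $a>\lambda_*$ and take $s$ large, the left endpoint is positive. Hence $F_a(c)\le CH(c)$.

**Step 5: centering.** Put $c_N=\inf\{c:H(c)\ge N/n\}$. For $T'<T_*$, Theorem 4.1(a) and Markov's inequality give $H(T'L)\le e^{-L(\ell+\lambda_*(T_*-T')-o(1))}$. For $T_*<T'<T$, Theorem 4.1(b) with $\lambda$ slightly below $\lambda_*$ gives $H(T'L)\ge n^{-1+\iota}$ for some $\iota>0$. Thus $c_N/L\to T_*$.

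We have $H(c_N-s)<N/n\le H(c_N)$ for all $s>0$. By (22), $nH(c_N)/N\to1$, and the first claim follows. Finally,

$$n\,\mathbb E[e^{-a(S-c_1)};S>c_1+s]\le2e^{-as}\,nF_a(c_1+s)\le Ce^{-(a-\lambda_*)s}+o(1),$$

which proves (5). ∎

### B.5 Proof of Theorem 4.4

**Step 1: a corrected logarithmic norm.** Let $\psi$ be an even primitive of $4(\chi-K)/B$. It is smooth on $[-1,1]$: near $0$ the ratio $K/B$ is smooth, and at $\pm1$ both $1-K$ and $B$ have simple zeros. For a neuron with overlap $m$, put $\Omega=\log\|\theta\|^2+\psi(m)$.

Let $M=\sum_i\|\theta^i\|^2\le2$ and write $f_\Theta=Mf_*+e$. Lemma A.1 and Cauchy–Schwarz give

$$\mathbb E_t[m'-m]=\eta\Big((1-M)B(m)+O\big(\|e\|_2\sqrt{1-m^2}+1/L\big)\Big), \tag{23}$$

$$\mathbb E_t[\Omega'-\Omega]=\eta\Big(4(1-M)\chi(m)+\frac{\Upsilon(m)}L+O\big(\|e\|_2+M/L+\eta\big)\Big). \tag{24}$$

Here $\Upsilon(m)=\frac{\eta dL}bG(m)(1-m\psi'(m)/2)$. This function is even, and it is bounded and Lipschitz uniformly in $d$. For free neurons, the same formulas hold with $M=0$ and $e=0$.

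We stop the interacting system if $M$ exceeds $2$. By (9), over any $O(L/\eta)$ steps, the martingale parts of $m$ and $\Omega$ are $o(1)$ for all neurons simultaneously, except with negligible probability. We work on this event. We may also assume that all free paths are $R$-regular. By Gaussian concentration, we may assume that $\Omega_0=\log\rho^2+\psi(0)+o(1)$ for all neurons.

**Step 2: free neurons at time $t_1$.** By Lemma A.2(c), for every $\iota>0$,

$$\frac\eta L\sum_{t<t_1}\big|\Upsilon(m_t)-\Upsilon(0)(1-\chi(m_t))-\Upsilon(1)\chi(m_t)\big|\le C\iota+C_\iota/L.$$

Summing (24) therefore gives a deterministic $\bar Z>0$ such that

$$\|\bar\theta^i_{t_1}\|^2=\bar Z\exp\big(-\gamma S^i-\psi(m^i_{t_1})+o(1)\big),\qquad\gamma=4+\frac{\Upsilon(1)-\Upsilon(0)}L. \tag{25}$$

It also gives $\|\bar\theta^i_{t_1}\|\ge\rho/C$. An early neuron passes $|m|=1/8$ within a duration $TL/2+\eta$. By Lemma A.2, it has $|m^i_{t_1}|=1-o(1)$, uniformly in $i$.

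**Step 3: coupling up to time $t_1$.** The function $\mathbb E[yh_x(\theta)]=\|\theta\|^2K(m)$ has a bounded Hessian. Also, $\nabla h_x(\theta)=2\phi(z)\theta+\phi'(z)(\|\theta\|x-z\theta)$ with $z=\theta\cdot x/\|\theta\|$. Its derivative in a unit direction $u'$ has norm at most $C(1+|z|+|u'\cdot x|)(1+\|x\|)$. Hence

$$\big\|\mathbb E[y(\nabla h_x(\theta)-\nabla h_x(\bar\theta))]\big\|\le C\|\theta-\bar\theta\|,\qquad\mathbb E\|\nabla h_x(\theta)-\nabla h_x(\bar\theta)\|^2\le Cd\|\theta-\bar\theta\|^2.$$

While $M_t\le\rho$, the interaction term $f_\Theta(x)\nabla h_x(\theta)$ has a mean of norm at most $C\rho\|\theta\|$ and a second moment at most $Cd\rho^2\|\theta\|^2$. Since $\eta d\le1$, the difference $\Delta^i_t=\theta^i_t-\bar\theta^i_t$ then satisfies

$$\mathbb E_t\|\Delta^i_{t+1}\|^2\le(1+C\eta)\|\Delta^i_t\|^2+C\eta\rho^2\|\theta^i_t\|^2,\qquad\mathbb E_t\|\theta^i_{t+1}\|^2\le(1+C\eta)\|\theta^i_t\|^2.$$

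Stop both systems when $M_t>\rho$. At time $t_1$, the stopped processes satisfy $\mathbb EM\le n\rho^2e^{CL}$ and $\mathbb E\|\Delta^i\|^2\le\rho^4e^{CL}$, where $C$ does not depend on $A$ or $\delta$. By Markov's inequality, with probability at least $1-2n\rho e^{CL}$, no stopping occurs and $\max_i\|\Delta^i_{t_1}\|\le\rho^{3/2}$.

Choose $A_0$ so that $n^{1-A_0}e^{CL}\to0$. Since $\|\bar\theta^i_{t_1}\|\ge\rho/C$, the conclusions of Step 2 then hold for the actual neurons $\theta^i_{t_1}$.

**Step 4: growth until the target is fitted.** From now on, $m^i_t$ is the overlap of the actual neuron. Let $D_t$ be the maximum of $1-|m^i_t|$ over early neurons, and let $\Pi_t$ be the share of $M_t$ held by late neurons. Since $\|\phi(u\cdot x)-f_*\|_2^2=2(1-K(m))$,

$$\|e_t\|_2\le\sum_i\|\theta^i_t\|^2\,\|\phi(u^i_t\cdot x)-f_*\|_2\le CM_t\big(\sqrt{D_t}+\Pi_t\big). \tag{26}$$

Theorem 4.3 gives $\min_iS^i=(T_*+o_P(1))L$. By (25) and (4), with probability tending to one, $\Pi_{t_1}\le e^{L(\ell-2T+4T_*+o(1))}=o(1)$. We also have $D_{t_1}=o(1)$ and $M_{t_1}\le\rho$.

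Fix $\iota>0$ small in terms of $\delta$. Let $t_2\ge t_1$ be the first time at which one of the following holds:

$$D_t>\iota,\qquad\Pi_t>\iota,\qquad\eta(t-t_1)\ge3A\ell L/\delta,\qquad M_t\ge1-\delta/2.$$

We show that only the last alternative can occur. Each logarithmic norm changes by $o(1)$ in one step, so $M_{t_2}\le1$.

By (24) and (26), the logarithm of the squared norm of an early neuron gains at least $\delta\eta(t-s)-C$ between any times $t_1\le s\le t\le t_2$. Since its norm starts above $\rho/C$, the third alternative is impossible. The same estimate gives $M_s\le Ce^{-\delta\eta(t_2-s)}$, and hence

$$\eta\sum_{t_1\le s<t_2}M_s\le C. \tag{27}$$

By (26) and (27), all terms of (24) other than $4(1-M)\chi$ have bounded sums. Early neurons have $\chi=1$, and late neurons have $\chi\le1$. Therefore $\Pi_t\le C\Pi_{t_1}=o(1)$ for $t_1\le t\le t_2$.

Let $D_*=D_{t_1}\vee L^{-1/2}$. Before $t_2$, whenever $D_*<1-|m|\le\iota$, the term $(1-M)B(m)$ in (23) dominates the error $O(1/L)$ and increases $|m|$. For each early neuron, we sum (23) from the last time at which $1-|m|\le D_*$. Using (26), we get

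$$D_t\le D_*+o(1)+C\eta\sum_{t_1\le s<t}M_s(D_s+\Pi_s),\qquad t_1\le t\le t_2.$$

Grönwall's inequality and (27) give $D_t=o(1)$. Only the last alternative remains, so $M_{t_2}=1-\delta/2+o(1)$.

Now (26) shows that $\|e_t\|_2=o(1)M_t$ on $[t_1,t_2]$. By (27), the errors in (24) sum to $o(1)$. Early neurons have $\Upsilon(m)=\Upsilon(1)+o(1)$ and $\psi(m)=\psi(1)+o(1)$. They therefore all gain the same logarithmic norm, up to $o(1)$, between $t_1$ and any $t\le t_2$. Late neurons gain at most a constant more.

Finally, $\|f_{\Theta_t}-f_*\|_2=1-M_t+o(1)$ for all $t\le t_2$. It follows that $t_1<t_\delta\le t_2$ and $M_{t_\delta}=1-\delta+o(1)$. Together with (25) and (26), this proves the theorem. ∎

### B.6 Proof of Theorem 3.1

The bound on $t_\delta$ follows from Theorem 4.4, since $L/\eta\asymp dL^2\asymp d^{3-4/k}$.

**Part 1.** Given $\mathcal D$, the delays are i.i.d. Let $S_{(1)}\le S_{(2)}\le\cdots$ be their order statistics. Theorem 4.3 and the Poisson limit theorem for multinomial counts give

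$$\big(e^{\lambda_*(S_{(j)}-c_1)}\big)_{j\ge1}\Rightarrow(\Gamma_j)_{j\ge1}. \tag{28}$$

By (4), neurons with delay $(T_*+o(1))L$ are early. The total squared norm of the late neurons is at most $CZne^{-2TL}$, which is exponentially smaller than $Ze^{-4T_*L}$. Theorem 4.4 therefore gives

$$\|\theta^{(j)}\|/\|\theta^{(1)}\|=\exp\big(-2(S_{(j)}-S_{(1)})+o_P(1)\big).$$

The first claim follows from (28) and $\lambda_*=2\alpha$.

If $N\to\infty$ and $N=n^{o(1)}$, Theorem 4.3 and the conditional Chebyshev inequality give $N^{-1}\#\{i:S^i\le c_N+s\}=e^{\lambda_*s}+o_P(1)$. In particular, $S_{(N)}=c_N+o_P(1)$. By Theorem 4.4, a norm exceeds $r\|\theta^{(N)}\|$ when the delay is below $c_N-\frac12\log r$, up to a uniform error $o_P(1)$ in this threshold. The second claim follows.

**Part 2.** By the last two statements of Theorem 4.4, uniformly in $N$, the function $f_{\Theta^{(N)}}$ is within $o_P(1)$ in $L^2$ of

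$$\Big(\sum_{j\le N}\|\theta^{(j)}\|^2\Big)f_*=\big((1-\delta)(1-\mathcal E_N^2)+o_P(1)\big)f_*.$$

The claim follows since $\|f_*\|_2=1$.

**Part 3.** Here $\lambda_*<4$. Choose $a\in(\lambda_*,4)$, so that $a<\gamma$ for large $d$. By (5) and Markov's inequality, the terms with $S^i>c_1+s$ contribute arbitrarily little to $\sum_ie^{-\gamma(S^i-c_1)}$, with high probability, once $s$ is large. By (28), this sum therefore converges in distribution to $\sum_j\Gamma_j^{-2/\alpha}$, jointly with its $N$ largest terms. The late neurons hold a vanishing share of the squared norm, so Theorem 4.4 gives the limit of $\mathcal E_N^2$. The last assertion follows because $\mathcal E_N$ is nonincreasing in $N$.

**Part 4.** Let $\mathcal Z(\lambda)=\sum_ie^{-\lambda S^i}$. For each $\lambda\in\mathcal J$, Theorem 4.1(a) and Markov's inequality give

$$\mathcal Z(\lambda)\le e^{L(\ell-\Psi(\lambda)+o_P(1))}. \tag{29}$$

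We claim that the reverse inequality holds at $\lambda=4$. If $\lambda_*=4$, it follows from the single term $e^{-4S_{(1)}}$. If $\lambda_*>4$, take $c=T'L$ with $T'$ slightly above $\Psi'(4)$. Theorem 4.1(b) gives $nF_4(c)\ge e^{L(\ell-I(4)-o(1))}\to\infty$. By Theorem 4.2 and the conditional Chebyshev inequality,

$$e^{4c}\mathcal Z(4)\ge\sum_i\vartheta_4(c-S^i)=(1+o_P(1))\,nF_4(c).$$

Letting $T'\downarrow\Psi'(4)$ proves the claim.

By Theorem 4.4, with probability tending to one, $\|\theta^{(j)}\|^2\le CZe^{-4S_{(j)}}$ for all $j$ and $\|\Theta\|_F^2\ge Z\mathcal Z(4)/C$. We also have

$$\sum_{j\le N}e^{-4S_{(j)}}\le N^{1-4/\lambda}\mathcal Z(\lambda)^{4/\lambda}\quad(\lambda>4),\qquad\sum_{j>N}e^{-4S_{(j)}}\le N^{1-4/\lambda}\mathcal Z(\lambda)^{4/\lambda}\quad(\lambda<4).$$

The first is Hölder's inequality. The second follows from $e^{-\lambda S_{(j)}}\le\mathcal Z(\lambda)/N$ for $j>N$. By (29) and the claim, the quantity

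$$\exp\Big\{L\Big(1-\frac4\lambda\Big)\Big(\frac{\log N}L-\ell+\frac{\lambda\Psi(4)-4\Psi(\lambda)}{\lambda-4}\Big)+o_P(L)\Big\}$$

therefore bounds $1-\mathcal E_N^2$ when $\lambda>4$, and bounds $\mathcal E_N^2$ when $\lambda<4$. As $\lambda\to4$, the last fraction tends to $\Psi(4)-4\Psi'(4)=I(4)$. If $N\le N_*n^{-\iota}$, take $\lambda$ slightly above $4$. If $N\ge N_*n^\iota$, take $\lambda$ slightly below $4$. In both cases the exponent tends to $-\infty$, which completes the proof. ∎
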